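\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\newcommand{\one}{\mathbf 1}

\title{\LARGE \bf Exact Worst-Case Load Thresholds for Adaptive Prescribed Performance Tracking With Coupled Saturated Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prescribed performance controllers react to input saturation by widening the performance funnels or by modifying the reference. This paper determines how much of the actuator range each remedy can use when the inputs are coupled. We consider fully actuated second-order systems with a fixed linear error filter. The unknown inertia matrix may vary with time and state, and turns no vector by more than an angle $\phi$. The load, meaning the effort needed to hold the filtered error constant, is at most a fraction $\gamma$ of the input limits on the operating region. In the worst case over this class, and with large gains allowed, the mismatch-driven funnel adaptation of Gkesoulis et al.\ has an explicit load threshold $\gamma_m(\phi)$, which decreases to $\cos\phi$ as the number $m$ of inputs grows. The best funnel adaptation law with knowledge of the load has threshold $(1+\gamma_m(\phi))/2$. A model-free reference modification has threshold one for uniformly continuous loads. The three thresholds differ exactly when $\sin^2\phi>1/m$. For constant inertia, the reserve $1-\gamma$ that causal funnel adaptation needs, in the worst case over all dimensions, is $\exp(-\Theta(1/\phi))$ as $\phi\to0$.
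\end{abstract}

\section{INTRODUCTION}

Underwater vehicles often work close to their thrust limits, and their inertia couples the input channels. An actuator that pushes at full strength against its own error can then increase the other errors. A designer therefore needs to know how much thrust must be held in reserve for the errors to recover, and whether the need comes from the plant or from the controller.

Prescribed performance control (PPC) \cite{BR08} and funnel control \cite{IRS02} confine the tracking error to a chosen envelope. Under saturation, a fixed envelope can be kept if the limits are large enough \cite{HIR10}. Otherwise two remedies are in use. One widens the envelope \cite{Berger24,TB24,GB25,Ni26}, and the other modifies the reference \cite{FR24,GPKB26}. Gkesoulis, Vlachos, Fourlas, Bechlioulis, and Karras \cite{source} recently applied the first remedy to coupled vehicle dynamics whose inertia has a positive definite symmetric part. Their controller leaves the reference untouched and widens each funnel in proportion to its saturation mismatch.

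The feasibility conditions in these works are only sufficient. The condition of \cite{source} admits less than a fraction $1/(2m)$ of the actuator range when all $m$ channels are equally loaded, even without coupling (Section~\ref{sec:examples}). Ni et al.\ \cite{Ni26} avoid such a condition by assuming bounded-input bounded-state stability, and point to feasibility for other coupled plants as a remaining challenge. Dong, Guo, and Berger \cite{DGB26} give sufficient conditions for norm-bounded inputs and compare them with the true minimum in a scalar example. A similar gap exists for componentwise sliding mode control. The classical test for a positive definite symmetric part contains a factor $\sqrt m$, whereas constant symmetric inertia needs no reserve \cite[Ch.~2]{UGS09}; see also \cite{HKB00}. We know of no earlier result that gives the worst-case threshold for the coupled class or separates the two remedies.

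We obtain both in terms of one quantity, the largest angle $\phi$ by which the inertia turns a vector. Its cosine is Gustafson's first antieigenvalue \cite{GR97}. The positive results require a load bound on the operating region and a sufficiently large gain. The contributions are the following:
\begin{itemize}
\item For inertia varying with time and state, we find the exact worst-case load threshold $\gamma_m(\phi)$ of the controller of \cite{source}, for every $m$ and $\phi$. It is never below $\cos\phi$.
\item For the same control law with arbitrary performance functions, the exact threshold is $(1+\gamma_m(\phi))/2$. The law attaining it uses the load. Above it, one smooth plant defeats all adaptation laws, including centralized and noncausal ones.
\item A decentralized, model-free reference modification tolerates every uniformly continuous load level below one. Leaving the reference unchanged thus costs actuation exactly when $\sin^2\phi>1/m$.
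\item For constant inertia and small $\phi$, a reserve that is exponentially small in $1/\phi$ suffices in every dimension. In high dimension, no causal adaptation law improves this order.
\end{itemize}

Section~\ref{sec:problem} defines the plant class and the thresholds. Section~\ref{sec:main} contains the controllers, theorems, and proofs. Section~\ref{sec:examples} evaluates the thresholds, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

\subsection{System Dynamics}

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\angle(\cdot,\cdot)$ for the angle between vectors, and $\one$ for a vector of ones. The plant is
\begin{equation}
M(t,\eta,\dot\eta)\ddot\eta+C(\eta,\dot\eta)\dot\eta+N(t,\eta,\dot\eta)=u,
\label{eq:plant}
\end{equation}
where $\eta\in\mathbb R^m$, $u=\sat(\tau)$, and $\sat$ clips each component to $[-1,1]$. General limits, collected in a diagonal matrix $B$, reduce to this case in the variables $B\eta$ and $B^{-1}\tau$, with inertia $B^{-1}MB^{-1}$.

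\begin{assumption}\label{as:1}
The maps $M$, $C$, $N$ are continuous, and locally Lipschitz in $(\eta,\dot\eta)$. The matrix $M+M^T$ is positive definite.
\end{assumption}

\begin{assumption}\label{as:2}
Both $\eta$ and $\dot\eta$ are measured. The reference $\eta_d$ is $C^2$, and $\eta_d$, $\dot\eta_d$, $\ddot\eta_d$ are bounded.
\end{assumption}

Fix $A=\operatorname{diag}(\alpha_i)$ with $\alpha_i>0$, and put $e:=\eta-\eta_d$ and $s:=\dot e+Ae$. Then
\begin{equation}
M\dot s=u+d,\qquad d:=M(A\dot e-\ddot\eta_d)-C\dot\eta-N.
\label{eq:error}
\end{equation}
We call $d$ the \emph{load}. For $r>\|s(0)\|_1$, the \emph{operating region} $S_r$ is the set of $(t,\eta,\dot\eta)$ with $t\ge0$,
\[
\|s\|_1\le r,\qquad |e_i|\le\max\{|e_i(0)|,r/\alpha_i\}\quad\text{for all }i.
\]
Since $\dot e=s-Ae$, a solution stays in $S_r$ as long as $\|s\|_1\le r$.

\begin{assumption}\label{as:3}
On $S_r$, the matrix $M$ is uniformly continuous, $\|d\|_\infty\le\gamma$, and for all $v\in\mathbb R^m$,
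\begin{equation}
\|M\|,\|M^{-1}\|\le\mu,\qquad v^TMv\ge\cos\phi\,\|v\|\|Mv\|,
\label{eq:angle}
\end{equation}
where $\mu>0$ and $\phi\in[0,\pi/2)$.
\end{assumption}

\begin{remark}
This is the class of \cite{source}, except that $M$ may depend on $t$; see Remark~\ref{rem:clock}. If it does not, Assumption~\ref{as:3} holds for some $\mu$, $\phi$, $\gamma$ under the hypotheses of \cite{source}, by compactness. As there, no skew-symmetry relation between $M$ and $C$ is imposed.
\end{remark}

\subsection{Control Problem}

Given a tolerance $\varepsilon>0$, the objective is to keep all signals bounded and to achieve $\|s(t)\|_1\le\varepsilon$ from some finite time on. For small $\varepsilon$, this restores the nominal accuracy. The nominal funnel widths and rates are specifications, fixed in advance. The gains may be tuned to the plant, the tolerance, and the closed-loop initial state.

For given $m$ and $\phi$, the \emph{load threshold} of a design is the supremum of the levels $\gamma$ at which it can meet this objective for all tolerances, plants, and initial states satisfying Assumptions~\ref{as:1}--\ref{as:3}. No threshold exceeds one, since a constant load above one defeats every input when $M=I$.

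\section{Main Results}\label{sec:main}

\subsection{Control Design}

Let $T(\xi):=\ln[(1+\xi)/(1-\xi)]$, so that $|T(\xi)|\ge2|\xi|$, and let $\Delta\tau:=\tau-\sat(\tau)$. We compare three designs.

\textit{Design 1 (mismatch-driven adaptation \cite{source}):} With positive parameters and $\rho_i(0)>\max\{|s_i(0)|,\rho_{i,\infty}\}$, set
\begin{align}
\tau_i&=-k_iT(\xi_i),\qquad \xi_i:=s_i/\rho_i,\label{eq:law}\\
\dot\rho_i&=-\beta_i(\rho_i-\rho_{i,\infty})+\ell_i|\Delta\tau_i|.\label{eq:rho}
\end{align}
Here $\beta_i,\rho_{i,\infty}$ are the specifications and $k_i,\ell_i$ are the gains.

\textit{Design 2 (arbitrary adaptation):} Keep \eqref{eq:law} and generate $\rho_i(t)>|s_i(t)|$ by any rule, using any information. The input is then \emph{opposing}, meaning that
\begin{equation}
|u_i|\le1,\qquad u_is_i\le0,\qquad i=1,\ldots,m.
\label{eq:opposing}
\end{equation}

\textit{Design 3 (reference modification):} Following the idea of \cite{FR24,GPKB26}, keep the funnel widths and move their centers:
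\begin{equation}
\tau_i=-kT\Big(\frac{s_i-\sigma_i}{\rho_{i,\infty}}\Big),\qquad
\dot\sigma=-\kappa\sigma-\ell\Delta\tau,
\label{eq:shift}
\end{equation}
with $\sigma(0)=s(0)$ and gains $k,\kappa,\ell>0$.

The thresholds are expressed through the set of angles
\[
\mathcal A_m:=\{\arccos(1-2j/n):1\le n\le m,\ 0\le j\le n\}
\]
and the number
\begin{equation}
\gamma_m(\phi):=\frac{\cos\phi}{\max_{\chi\in\mathcal A_m}\cos(\chi-\phi)}.
\label{eq:gamma}
\end{equation}

\begin{remark}
We have $\cos\phi\le\gamma_m(\phi)\le1$, and $\gamma_m(\phi)$ decreases to $\cos\phi$ as $m\to\infty$. The smallest positive $\chi\in\mathcal A_m$ satisfies $\sin^2(\chi/2)=1/m$. Hence $\gamma_m(\phi)=1$ if and only if $\sin^2\phi\le1/m$.
\end{remark}

\subsection{Stability and Performance Analysis}

At high gain, Design~1 acts as a relay outside a thin layer. Fix a modulus of continuity, and call $M(t)$ admissible if it has this modulus and satisfies \eqref{eq:angle}. For $b\ge0$, a \emph{$b$-trajectory} is a Lipschitz function $s$ on an interval $[0,t_1]$ such that, for some admissible $M(t)$, the vector $w:=M\dot s$ satisfies almost everywhere
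\begin{equation}
|w_i|\le2,\qquad |w_i+\sgn s_i|\le\gamma\quad\text{if }|s_i|>b.
\label{eq:relay}
\end{equation}

We use the classical function $\|s\|_1$ \cite{UGS09}. The factor $\sqrt m$ disappears because channels with $s_i=0$ can be discarded, together with their loads, without increasing the turning angle.

\begin{lemma}\label{lem:relay}
If $\gamma<\gamma_m(\phi)$, every $0$-trajectory satisfies
\begin{equation}
\begin{aligned}
&\|s(t)\|_1\le\Gamma\|s(0)\|_1,\\
&s(t)=0\quad\text{for }t\ge t_\star\|s(0)\|_1,
\end{aligned}
\label{eq:P}
\end{equation}
with $\Gamma=1$ and $t_\star=\mu/[(1-\gamma/\gamma_m(\phi))\cos\phi]$.
\end{lemma}

\begin{proof}
For $g\in\mathbb R^n$, $n\le m$, let $g_\parallel:=\one^Tg/\sqrt n$, and let $g_\perp$ be the part of $g$ orthogonal to $\one$. The function
\begin{align*}
F(g)&:=g_\parallel\cos\phi-\|g_\perp\|\sin\phi\\
&\phantom{:}=\|g\|\cos\big(\phi+\angle(\one,g)\big)
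\end{align*}
is concave. A vector $\nu\in\{\pm1\}^n$ with $j$ negative entries makes the angle $\chi=\arccos(1-2j/n)$ with $\one$, so
\begin{equation}
F(\one-\gamma\nu)=\sqrt n\,[\cos\phi-\gamma\cos(\chi-\phi)].
\label{eq:vertex}
\end{equation}
By concavity, $F\ge\mu/t_\star$ on the cube $\one+[-\gamma,\gamma]^n$.

At almost every time, $\dot s_i=0$ for all $i$ with $s_i=0$. Consider such a time with $s\ne0$, and let $U:=\{i:s_i\ne0\}$ and $n:=|U|$. Changing the signs of coordinates preserves \eqref{eq:angle}, so we may assume $s_i>0$ on $U$. Let $v$ and $g$ be the restrictions of $-\dot s$ and $-w$ to $U$. By \eqref{eq:relay}, $g$ lies in the cube above. Since $\dot s$ vanishes outside $U$,
\[
v^Tg=\dot s^TM\dot s\ge\cos\phi\,\|v\|\|w\|\ge\cos\phi\,\|v\|\|g\|.
\]
Also $\|v\|\ge\|g\|/\mu>0$. Thus $\angle(\one,v)\le\phi+\angle(\one,g)<\pi/2$, and
\[
-\frac{d}{dt}\|s\|_1=\one^Tv\ge\frac{\sqrt n\,F(g)}{\mu}\ge\frac1{t_\star}.
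\]
Integration gives \eqref{eq:P}.
\end{proof}

The next lemma is a compactness argument of the kind used for fluid limits \cite{Dai95}.

\begin{lemma}\label{lem:layer}
Suppose that all $0$-trajectories satisfy \eqref{eq:P}. For all $r,\varepsilon>0$ there is $b>0$ such that every $b$-trajectory with $\|s(0)\|_1\le r$ satisfies
\begin{equation}
\begin{aligned}
&\|s(t)\|_1\le\Gamma\|s(0)\|_1+\varepsilon,\\
&\|s(t)\|_1\le\varepsilon\quad\text{for }t\ge t_\star\|s(0)\|_1.
\end{aligned}
\label{eq:Pb}
\end{equation}
The same holds if only one constant matrix $M$ is admitted.
\end{lemma}

\begin{proof}
Put $\varepsilon':=\min\{r,\varepsilon/(1+\Gamma)\}$. We first claim \eqref{eq:Pb} with $\varepsilon'$ for $t\le t_\star r$. If no $b$ works, there are $b_j\to0$ and $b_j$-trajectories $s^j$, with matrices $M^j$, that violate it at times $t_j\le t_\star r$. Extend them as constants after $t_j$. Along a subsequence, $t_j\to\bar t$, the functions $s^j$ and $M^j$ converge uniformly to $s$ and an admissible $M$, and $M^j\dot s^j\to M\dot s$ weakly in $L^2$.

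On a compact subinterval of $[0,\bar t)$ where $s_i\ne0$, the constraints \eqref{eq:relay} eventually confine $(M^j\dot s^j)_i$ to one fixed closed interval. Such constraints pass to weak limits. Hence $s$ is a $0$-trajectory on $[0,\bar t]$ that violates \eqref{eq:P} at $\bar t$, a contradiction.

Now apply the claim on consecutive intervals of length $t_\star r$. At their right endpoints $\|s\|_1\le\varepsilon'$, and after the first interval $\|s\|_1\le(1+\Gamma)\varepsilon'\le\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:suff}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. In Design~1, fix any $\beta_i$, $\rho_{i,\infty}$, $\rho_i(0)$, and $\lambda_i>0$, and set $k_i=k$ and $\ell_i=\lambda_i/k$.

\textit{Feasibility condition:} Suppose that $\gamma<\gamma_m(\phi)$. Then, for every $\varepsilon\in(0,\min_i\rho_{i,\infty})$ and all sufficiently large $k$, the following hold.

\textit{(i) Boundedness:} The solution is global, all closed-loop signals are bounded, and $|s_i(t)|<\rho_i(t)$.

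\textit{(ii) Recovery:} The estimates \eqref{eq:Pb} hold with $\Gamma$ and $t_\star$ from Lemma~\ref{lem:relay}.

\textit{(iii) Asymptotic bounds:} $\limsup_{t\to\infty}|e_i(t)|\le\varepsilon/\alpha_i$ and
\[
\limsup_{t\to\infty}\rho_i(t)\le\rho_{i,\infty}+\frac{\lambda_i}{\beta_i}T\Big(\frac{\varepsilon}{\rho_{i,\infty}}\Big).
\]
\end{theorem}

\begin{proof}
We may assume $\varepsilon<r-\Gamma\|s(0)\|_1$. Let $[0,t_1)$ be the maximal interval on which the solution exists and $\|s\|_1<r$. There the state lies in $S_r$ and $\|\dot s\|\le L:=2\mu\sqrt m$. Hence $\dot\eta$ and $\ddot\eta$ are bounded independently of $k$, and $M$ has a modulus of continuity along the solution that is independent of $k$.

By \eqref{eq:rho}, $\rho_i\ge\rho_{i,\infty}$. If $\rho_i\ge2r$, then $\ell_i|\Delta\tau_i|\le\lambda_iT(1/2)<2\lambda_i$. Therefore
\[
\rho_i\le\bar\rho:=\max_j\max\{\rho_j(0),\,2r,\,\rho_{j,\infty}+2\lambda_j/\beta_j\}.
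\]
Moreover,
\[
\rho_i\frac{d}{dt}|\xi_i|\le L+\beta_i\bar\rho-\ell_i|\xi_i||\Delta\tau_i|,
\]
and the right side is negative near $|\xi_i|=1$. Thus $|\xi_i|$ stays away from one, and $\tau$ is bounded.

Channel $i$ is saturated whenever $|s_i|\ge\bar\rho/(2k)$. So $s$ is a $\bar\rho/(2k)$-trajectory on each $[0,t]$ with $t<t_1$. For large $k$, Lemmas~\ref{lem:relay} and~\ref{lem:layer} give \eqref{eq:Pb}. In particular $\|s\|_1$ stays away from $r$, so $t_1=\infty$. This proves (i) and (ii). Eventually $|s_i|\le\varepsilon$ and $\ell_i|\Delta\tau_i|\le\lambda_iT(\varepsilon/\rho_{i,\infty})$, which gives (iii).
\end{proof}

\begin{theorem}\label{thm:other}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $\varepsilon>0$.

\textit{(i) Arbitrary adaptation:} If $\gamma<(1+\gamma_m(\phi))/2$, then Design~2 meets the objective with bounded, possibly discontinuous, performance functions computed from $s$ and $d$.

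\textit{(ii) Reference modification:} Suppose that $\gamma<1$ and that $d$ is uniformly continuous on $S_r$. Fix $\ell>0$ and $0<\kappa\le(1-\gamma)/(2\mu r)$. For all sufficiently large $k$, Design~3 keeps all signals bounded, and
\[
\|s(t)-\exp(-\kappa t)s(0)\|_1\le\varepsilon,\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
(i) Choose $\bar\gamma$ with $\max\{\gamma,1/2\}<\bar\gamma<(1+\gamma_m(\phi))/2$, and set
\[
u_i=-\tfrac12\big(\sat(s_i/b)+|\sat(s_i/b)|\,d_i/\bar\gamma\big).
\]
On $S_r$, this is $-\sat(s_i/b)$ times a factor in a compact subset of $(0,1)$. It is therefore realized in \eqref{eq:law} by the bounded function $\rho_i=|s_i|/T^{-1}(|u_i|/k_i)$, with any fixed positive value at $s_i=0$.

Put $w:=2M\dot s=2(u+d)$. If $|s_i|\ge b$, then
\[
|w_i+\sgn s_i|=(2-1/\bar\gamma)|d_i|\le2\bar\gamma-1<\gamma_m(\phi).
\]
For a given value of $d_i$, $w_i$ is affine in $s_i$ on $[0,b]$ and on $[-b,0]$, so $|w_i|\le2$ throughout. Thus $s$ is a $b$-trajectory for the inertia $2M$ and the level $2\bar\gamma-1$. For small $b$, Lemmas~\ref{lem:relay} and~\ref{lem:layer} keep the solution in $S_r$ and give the claim.

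(ii) Work on the maximal interval on which the solution exists and $\|s\|_1,\|\sigma\|_1<r$. Put $y:=s-\sigma$ and $\tilde d:=d+\kappa M\sigma$. Then $\|\tilde d\|_\infty\le(1+\gamma)/2$ and
\[
\dot y=M^{-1}(u+\tilde d)+\ell\Delta\tau.
\]
The first term has norm at most $L=2\mu\sqrt m$, and $y_i\Delta\tau_i\le0$. Hence $|y_i|$ decreases whenever $\ell|\Delta\tau_i|>L$. Since $y(0)=0$, we get $\ell|\Delta\tau_i|\le L$. Consequently $y=O(1/k)$ and $\dot y,\dot\sigma=O(1)$, and $\tilde d$ has a modulus of continuity $\varpi$ along the solution that is independent of $k$.

Regard $u_i$ as a function of $y_i$. On the part of $[t_0,t_0+h]$ inside the maximal interval, consider
\[
V:=-\sum_i\int_0^{y_i}u_i(v)\,dv-\tilde d(t_0)^Ty=O(1/k).
\]
This is the Lyapunov function of \cite{source} with a linear term added. We have $(u+\tilde d)^TM^{-1}(u+\tilde d)\ge0$, and $u_i=\sgn\Delta\tau_i$ whenever $\Delta\tau_i\ne0$. Therefore
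\begin{align*}
\dot V&=-(u+\tilde d)^T\dot y+O(\varpi(h))\\
&\le-\tfrac12(1-\gamma)\ell\|\Delta\tau\|_1+O(\varpi(h)).
\end{align*}
Take $h=k^{-1/2}$. The integral of $\|\Delta\tau\|_1$ over the window is $O(1/k+h\varpi(h))=o(h)$, uniformly in $t_0$. Summing over windows in \eqref{eq:shift} yields
\[
\|\sigma(t)-\exp(-\kappa t)s(0)\|_1\le\frac{o(h)}{1-\exp(-\kappa h)},
\]
which tends to zero as $k\to\infty$. Since $y=O(1/k)$ and $\|s(0)\|_1<r$, the maximal interval is $[0,\infty)$ for large $k$, and the claim follows.
\end{proof}

\subsection{Sharpness of the Feasibility Conditions}

In the counterexamples, the load speeds up the decay of some errors, and the coupling converts that motion into a larger growth of the others. The channels then exchange roles. The potential below follows the idea of Blackwell's approachability \cite{Blackwell56}.

\begin{theorem}\label{thm:conv}
Fix $m$, $\phi$, $A$, and $\gamma<1$. In each case below there is a smooth plant with $\eta_d=0$, symmetric inertia, and a globally Lipschitz load, which satisfies Assumptions~\ref{as:1}--\ref{as:3} for every $r$ and has the stated property.

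\textit{(i) Mismatch-driven adaptation:} If $\gamma>\gamma_m(\phi)$, then for all $\beta_i,\rho_{i,\infty}$ there is a closed-loop initial state from which Design~1 gives $\|e(t)\|\to\infty$ for all gains $k_i,\ell_i$.

\textit{(ii) Arbitrary adaptation:} If $\gamma>(1+\gamma_m(\phi))/2$, there is an initial state from which every measurable input satisfying \eqref{eq:opposing} gives $\|e(t)\|\to\infty$.
\end{theorem}

\begin{proof}
Put $(a,\gamma')=(1,\gamma)$ in case (i) and $(a,\gamma')=(1/2,2\gamma-1)$ in case (ii). Then $\gamma_m(\phi)<\gamma'<1$. By \eqref{eq:vertex}, there are $n\le m$ and $\nu\in\{\pm1\}^n$ such that $\psi:=\angle(\one,\one-\gamma'\nu)$ satisfies $\cos(\phi+\psi)<0$, that is, $\cos\psi<\sin\phi$. We use $n$ channels and give the others the decoupled dynamics $\dot s_i=u_i$.

Let $g_1,\ldots,g_n$ be the cyclic shifts of $\gamma'\nu-\one$, and let $\bar g$ be their common norm. Their entries are negative, and
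\begin{equation}
\textstyle\sum_jg_j=-\sqrt n\,\bar g\cos\psi\,\one.
\label{eq:mean}
\end{equation}
Let $Z=\{\one\}$ in case (i) and $Z=[0,1]^n$ in case (ii). In both cases, for all $p\in\mathbb R^n$, $z\in Z$, and $j$,
\begin{equation}
\gamma\|p\|_1-p^Tz\ge a(\gamma'\|p\|_1-\one^Tp)\ge a\,p^Tg_j.
\label{eq:game}
\end{equation}

\textit{The plant.} For $R>0$, define
\[
W(s):=-R\ln\sum_{i=1}^n\exp(-s_i/R)\le\min_{i\le n}s_i.
\]
Its gradient $q(s)$ is a probability vector, so $\|q\|\ge1/\sqrt n$, and $q$ is $1/R$-Lipschitz. Let $P_j(s)$ be the Householder reflection exchanging $q/\|q\|$ and $g_j/\bar g$. It is smooth with bounded derivative because $q^Tg_j<0$.

For small $\theta>0$, let $\zeta:\mathbb R\to[0,1]$ be smooth and $1$-periodic, zero near the integers, and of mean at least $1-\theta$. For $t\in[j-1,j)$ modulo $n$, set
\begin{gather*}
G:=I+\zeta(t)\sin\phi\,P_j(s),\qquad p:=Gq,\\
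d_i:=\gamma\tanh(p_i/\theta).
\end{gather*}
Take $M=G^{-1}$, $C=0$, and $N=MA\dot\eta-d$, so that $d$ is the load in \eqref{eq:error}. Since $\|G-I\|\le\sin\phi$, neither $G$ nor $M$ turns a vector by more than $\phi$. All stated requirements on the plant hold, and $|\dot W|\le\|\dot s\|\le L:=4\sqrt n$.

\textit{Growth of the potential.} We have $p_id_i\ge\gamma|p_i|-\theta$. Whenever $-u\in Z$, \eqref{eq:game} gives
\begin{align*}
\dot W=p^T(d+u)&\ge a\,q^TGg_j-n\theta\\
&\ge a\big(q^Tg_j+\zeta\bar g\sin\phi/\sqrt n\big)-n\theta.
\end{align*}
Integrate over an interval of length $n$, freezing $q$ at a cost $O(1/R)$. By \eqref{eq:mean}, $W$ increases by at least
\[
c:=a\sqrt n\,\bar g\,[(1-\theta)\sin\phi-\cos\psi]-n^2\theta-O(1/R).
\]
Fix $\theta$ small and $R$ large so that $c>0$. Start from $s(0)=r_0\one$. As long as $-u\in Z$ holds after a time $t_0$,
\begin{equation}
\min_is_i(t)\ge r_0-R\ln n-L(t_0+n)+c\Big\lfloor\frac{(t-t_0)^+}{n}\Big\rfloor.
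\label{eq:growth}
\end{equation}

\textit{Case (ii).} By \eqref{eq:opposing}, $-u\in Z$ as long as all $s_i>0$. For large $r_0$, \eqref{eq:growth} with $t_0=0$ shows that this persists forever and that $s_i\to\infty$.

\textit{Case (i).} Take $\rho_i(0)=2r_0$. Since $\dot s$ is bounded, the bounds on $\rho_i$ and $\xi_i$ in the proof of Theorem~\ref{thm:suff} apply on every finite interval, so the solution is global. Let $r_0/2\ge\max_i\max\{2\rho_{i,\infty},4L/\beta_i\}$. As long as $s_i\ge r_0/2$, a channel with $|\tau_i|\le1$ satisfies
\[
\frac{d}{dt}\ln\xi_i=\frac{\dot s_i}{s_i}+\beta_i\Big(1-\frac{\rho_{i,\infty}}{\rho_i}\Big)\ge\frac{\beta_i}{4}.
\]
Because $\xi_i(0)=1/2$ and $\xi_i<1$, all $n$ channels saturate by the time $t_0=\max_i4\ln2/\beta_i$ and cannot leave saturation. Thus $-u=\one$ after $t_0$. For large $r_0$, chosen independently of the gains, \eqref{eq:growth} keeps $s_i>r_0/2$ forever and gives $s_i\to\infty$.

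In both cases, $\dot e_i=s_i-\alpha_ie_i$ implies $e_i\to\infty$.
\end{proof}

By Theorems~\ref{thm:suff}--\ref{thm:conv}, the load thresholds of Designs~1, 2, and~3 are
\[
\gamma_m(\phi),\qquad\frac{1+\gamma_m(\phi)}2,\qquad1,
\]
the last for uniformly continuous loads. Design~3 succeeds on the plants and initial errors of Theorem~\ref{thm:conv}.

\begin{remark}\label{rem:clock}
One extra channel removes the explicit time dependence of $M$. Give it the dynamics $\dot s_0=u_0$, the reference $\cos(2\pi t/n)$, and zero initial errors. By \eqref{eq:opposing}, it tracks exactly. Its phase on the resulting ellipse can replace $t$ in $G$, with $\zeta$ cut off smoothly away from the ellipse. For the time-independent inertias of \cite{source} and $m\ge2$, the threshold of Design~1 thus lies between $\gamma_m(\phi)$ and $\gamma_{m-1}(\phi)$.
\end{remark}

\subsection{Constant Inertia}

With varying inertia, Design~1 needs the reserve $1-\cos\phi\approx\phi^2/2$ in high dimension. With constant symmetric inertia, $s^TMs$ decreases along nonzero $0$-trajectories for every $\gamma<1$. We now treat constant nonsymmetric inertia by a small-gain argument for half a time derivative, a norm also used for parabolic equations \cite{Kaplan66}.

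For a compactly supported Lipschitz function $f$ with unitary Fourier transform $\hat f$, put
\begin{align*}
[f]^2&:=\int_0^\infty\!\!\int_{\mathbb R}\frac{\|f(t+h)-f(t)\|^2}{h^2}\,dt\,dh\\
&\phantom{:}=\pi\int_{\mathbb R}|\omega|\,\|\hat f(\omega)\|^2d\omega.
\end{align*}
Plancherel's theorem gives $|\int\dot f^Tg\,dt|\le[f][g]/\pi$.

\begin{lemma}\label{lem:half}
Let $x,y$ be scalar, compactly supported, and Lipschitz, with $|\dot x|\le L$. Let $\delta\in(0,1)$ and $\Lambda:=1+\ln(1/\delta)$. Then
\[
[x]^2\le48\Lambda\int(|\dot x|+\delta L)|x-y|\,dt+1400\Lambda^2[y]^2.
\]
\end{lemma}

\begin{proof}
Rescale time so that $L=1$, and put $z:=x-y$. For a pair $(t,h)$, let $I:=[t,t+h]$ and $a:=|x(t+h)-x(t)|\le h$. We integrate $a^2$ against $dt\,dh/h^2$.

\textit{Pairs with $a\le\delta h$.} Here
\begin{align*}
a\le{}&|y(t+h)-y(t)|+\min\{|z(t)|,\delta h\}\\
&+\min\{|z(t+h)|,\delta h\}.
\end{align*}
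Since $\int_0^\infty\min\{|z|,\delta h\}^2h^{-2}dh=2\delta|z|$, these pairs contribute at most $3[y]^2+12\delta\int|z|$.

\textit{Pairs with $a>\delta h$.} Let $n:=\lceil\log_2(1/\delta)\rceil$, so $n+1\le2\Lambda$. Split $y=y_h^-+y_h^+$ by a sharp frequency cutoff at $|\omega|=2^n/h$, with $y_h^-$ the low-frequency part. Write $\osc_If:=\max_If-\min_If$. We claim that
\begin{align}
a^2\le{}&144(\osc_Iy_h^-)^2+\frac{576}{\delta h}\int_I|y_h^+|^2\nonumber\\
&+4\int_{I\cap\{12|z|>\delta h\}}|\dot x|\min\{12|z|,h\}.
\label{eq:three}
\end{align}
This is clear if $\osc_Iy_h^-\ge a/12$, so assume otherwise. Among the values between $x(t)$ and $x(t+h)$, those at distance at least $a/4$ from $y_h^-(t)$ have measure at least $a/2$. Let $U\subset I$ be the set of times at which $x$ takes them. Then $\int_U|\dot x|\ge a/2$, and $|z|+|y_h^+|\ge a/6$ on $U$.

Hence $|\dot x|$ has integral at least $a/4$ over one of the sets $I\cap\{|y_h^+|\ge a/12\}$ and $I\cap\{|z|\ge a/12\}$. In the first case that set has measure at least $a/4$, so $\int_I|y_h^+|^2\ge a^3/576\ge a^2\delta h/576$. In the second case $\delta h<a\le\min\{12|z|,h\}$ on that set, so the last term of \eqref{eq:three} is at least $a^2$. This proves \eqref{eq:three}.

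By Fubini's theorem, the last term of \eqref{eq:three} contributes at most
\[
4\int|\dot x|\int_0^{12|z|/\delta}\!\min\{12|z|,h\}\frac{dh}{h}\,dt=48\Lambda\int|\dot x||z|.
\]
The second term contributes at most
\[
\frac{576}{\delta}\int|\hat y|^2\int_{2^n/|\omega|}^\infty\frac{dh}{h^2}\,d\omega\le\frac{576}{\pi}[y]^2.
\]

For the first term, write $y_h^-=\sum_{j=0}^nf_j$, where $f_0$ has frequencies $|\omega|\le1/h$ and $f_j$ has frequencies $2^{j-1}/h<|\omega|\le2^j/h$. From $(\osc_If_0)^2\le h\int_I\dot f_0^2$, the integral of $(\osc_If_0)^2$ is at most
\[
\int_0^\infty\|\dot f_0\|_{L^2}^2\,dh=[y]^2/\pi.
\]
For $j\ge1$, the inequality $(v-v')^2\le2\big|v|v|-v'|v'|\big|$ gives $(\osc_If_j)^2\le4\int_I|f_j||\dot f_j|$. The integral of $(\osc_If_j)^2$ is thus at most
\[
4\int_0^\infty\|f_j\|_{L^2}\|\dot f_j\|_{L^2}\frac{dh}h\le\frac{8\ln2}{\pi}[y]^2\le2[y]^2.
\]
By Minkowski's inequality, the first term of \eqref{eq:three} contributes at most $288(n+1)^2[y]^2\le1152\Lambda^2[y]^2$. Adding all contributions proves the lemma.
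\end{proof}

Call a controller \emph{causal} if, for a given inertia and initial state, $u$ on $[0,t]$ is determined by the load on $[0,t]$.

\begin{theorem}\label{thm:const}
Let $\gamma=1-\delta$ with $\delta\in(0,1)$.

\textit{(i) Sufficient reserve:} Let $M$ be constant and satisfy \eqref{eq:angle}, in any dimension. Suppose that
\begin{equation}
\big(1+\ln(1/\delta)\big)\sin\phi\le1/200.
\label{eq:log}
\end{equation}
Then \eqref{eq:P} holds with constants $\Gamma,t_\star$ depending only on $M$ and $\delta$. If Assumptions~\ref{as:1}--\ref{as:3} hold with $r>\Gamma\|s(0)\|_1$, the conclusions of Theorem~\ref{thm:suff} hold with these constants.

\textit{(ii) Necessary reserve:} Let $\phi\in(0,\pi/2)$, $m=\lceil\exp(6\pi\cot\phi)\rceil$, and $\delta\le1/(32m)$. There are a constant $M$ satisfying \eqref{eq:angle} and an initial state such that, for every causal controller satisfying \eqref{eq:opposing}, some load $d(t)$ with $\|d\|_\infty\le\gamma$ and $\|\dot d\|_\infty\le2$ makes $e$ unbounded.
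\end{theorem}

\begin{proof}
(i) Gustafson's min-max theorem \cite{GR97,AP71} states that, if $G+G^T$ is positive definite, then $\min_{c>0}\|I-cG\|$ is the sine of the largest angle by which $G$ turns a vector. Hence there is $c>0$ such that $E:=I-cM^{-1}$ has $\|E\|\le\sin\phi$.

For a $0$-trajectory on $[0,t_1]$, put $x:=Ms$ and $y:=Ex$. Then $\dot x=w$ and $x-y=cs$, so \eqref{eq:relay} gives
\begin{equation}
-w_i(x_i-y_i)=|w_i||x_i-y_i|\ge\delta|x_i-y_i|.
\label{eq:chase}
\end{equation}
Suppose first that $\|x(0)\|_\infty\le1$, and let
\[
R(t):=\max\Big\{1,\max_{t'\le t}\|x(t')\|_\infty\Big\}.
\]
Then $0\le\dot R\le2$, and $\|x\|_\infty=R$ almost everywhere on $\{\dot R>0\}$. Introduce a new time by $d\vartheta=dt/R$, and put $X:=x/R$ and $Y:=EX$. With a prime denoting $d/d\vartheta$,
\[
X'=w-\dot RX,\qquad\|X\|_\infty\le1,\qquad\|X'\|_\infty\le4.
\]
Define, with integrals over the image of $[0,t_1]$,
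\begin{align*}
D&:=\int\sum_i|w_i||X_i-Y_i|\,d\vartheta,\\
J&:=(1-\sin\phi)\int\dot R\|X\|^2d\vartheta.
\end{align*}
Extend $X$ linearly to zero over one time unit at each end, and by zero beyond, keeping $Y=EX$. The extensions change the integrals of $X'^T(X-Y)$ and $\sum_i(|X_i'|+4\delta)|X_i-Y_i|$ by $O(m)$, with absolute constants.

We have $\int_{\mathbb R}X'^TX=0$, $[Y]\le\sin\phi\,[X]$, and $X^T(X-Y)\ge(1-\sin\phi)\|X\|^2$. With \eqref{eq:chase}, these give
\begin{align}
D+J&\le-\int_{\mathbb R}X'^T(X-Y)+O(m)\nonumber\\
&\le\frac{\sin\phi}{\pi}[X]^2+O(m).
\label{eq:energy}
\end{align}
By \eqref{eq:chase} and $1+\sin\phi\le5(1-\sin\phi)$,
\[
\int_{\mathbb R}\sum_i(|X_i'|+4\delta)|X_i-Y_i|\le5(D+J)+O(m).
\]
Apply Lemma~\ref{lem:half} to each component with $L=4$, and sum:
\[
[X]^2\le240\Lambda\big(D+J+O(m)\big)+1400(\Lambda\sin\phi)^2[X]^2.
\]
By \eqref{eq:log}, $[X]^2\le250\Lambda(D+J+O(m))$. Since $250/(200\pi)<1/2$, substitution in \eqref{eq:energy} yields $D+J=O(m)$, independently of $t_1$ and of the trajectory.

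On the other hand,
\begin{align*}
J&\ge(1-\sin\phi)\ln R(t_1),\\
D&\ge\frac{\delta(1-\sin\phi)}{R(t_1)^2}\int_0^{t_1}\|x\|_\infty\,dt.
\end{align*}
So $\|x\|_\infty\le\bar R$ and $\int\|x\|_\infty dt\le\bar t$, for constants depending only on $m$ and $\delta$. In particular, $\|x\|_\infty$ is at most $1/2$ at some time up to $2\bar t$, if the trajectory lasts that long.

The class of $0$-trajectories is invariant under time shifts and under $x(t)\mapsto x(\lambda t)/\lambda$, $\lambda>0$. For any initial state, it follows that $\|x(t)\|_\infty\le\bar R\|x(0)\|_\infty$. Repeated halving gives $x(t)=0$ for $t\ge4\bar t\|x(0)\|_\infty$. By equivalence of norms, this is \eqref{eq:P}. The proof of Theorem~\ref{thm:suff} now applies with this estimate in place of Lemma~\ref{lem:relay}.

(ii) Let $H_{ij}:=1/(\pi(j-i))$ for $i\ne j$ and $H_{ii}:=0$. This matrix is skew-symmetric, and $\|H\|\le1$ by Hilbert's inequality \cite{HLP52}. For $G:=I+\tan\phi\,H$ we have $v^TGv=\|v\|^2$ and $\|Gv\|\le\|v\|/\cos\phi$. So $M:=G^{-1}$ satisfies \eqref{eq:angle}. Each row satisfies
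\begin{equation}
\tan\phi\sum_j|H_{ij}|\ge\frac{\tan\phi}{\pi}\ln m\ge6.
\label{eq:rows}
\end{equation}
Take $\eta_d=0$, $C=0$, and $N=MA\dot\eta-d(t)$. Then $x:=Ms$ obeys $\dot x=u+d$. Start from $x(0)=24\cdot\one$.

Generate the load by $\dot d=v-d$, $d(0)=0$, where $\|v\|_\infty\le\gamma$. Over any interval, the integrals of $d_j$ and $v_j$ differ by at most $2$. Between consecutive integer times, one channel is active and the others are idle. An idle channel uses $v_j(t)=-\gamma u_j(t-1)$, with $u=0$ at negative times. During an idle period of length $h$, the coordinate $x_j$ therefore changes by at most $\delta h+4$.

A sweep at level $c$ activates the channels $i=1,\ldots,m$ in order. Channel $i$ uses $v_i=-\gamma$ until the first integer time at which $x_i\le-2c$, so it overshoots by at most $2$. The next sweep has level $2c$ and all signs reversed. The first level is $24$. Since the controller is causal, this rule defines $d$ successively on each unit interval.

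We show by induction that each activation at level $c$ lasts at most $8c$. Consider the first $8c$ time units of an activation of channel $i$, or all of it if it is shorter. No idle period so far has exceeded $8cm$, so drift and overshoot together are at most $c/4+6\le c/2$. Hence $x_j\ge c/2$ for $j>i$ and $x_j\le-c/2$ for $j<i$, and $x_i\le3c/2$ at the start of the activation. By \eqref{eq:rows} and $x_i\ge-2c-2$,
\[
s_i=(Gx)_i\ge x_i+3c>0.
\]
Thus $u_i\le0$ by \eqref{eq:opposing}. If the channel is active for the full time $8c$, then $x_i\le3c/2-8\gamma c+2\le-2c$ at that integer time, and the activation ends.

All sweeps are therefore completed, and $s$ is unbounded. Since $\ddot e+A\dot e=\dot s$ is bounded, so is $\dot e$. Hence $e=A^{-1}(s-\dot e)$ is unbounded.
\end{proof}

\begin{remark}
For small $\phi$, the reserve needed in the worst case over all dimensions thus lies between
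\[
\tfrac1{64}\exp(-6\pi\cot\phi)\quad\text{and}\quad\exp\Big(1-\frac1{200\sin\phi}\Big).
\]
The constants are not optimized. In (ii), the load forces the controller to perform divergent sweeps of Gauss--Seidel type. The logarithm in \eqref{eq:rows} is the one known from triangular truncation and from worst-case bounds for relaxation methods \cite{Oswald94}.
\end{remark}

\section{Analytical Examples and Comparison}\label{sec:examples}

\subsection{A Two-Channel Example}

If $M$ is symmetric with condition number at most $\varkappa$, the Kantorovich inequality gives \eqref{eq:angle} with $\sin\phi=(\varkappa-1)/(\varkappa+1)$. For two channels, $\gamma_2(\phi)=\min\{1,\cot\phi\}$. With $\varkappa=9$, the three thresholds are $3/4$, $7/8$, and $1$.

The first value can be checked directly. Let both errors be positive and both inputs saturated, so that $u=-\one$, and take
\[
M^{-1}=\frac1{25}\begin{bmatrix}13&-16\\-16&37\end{bmatrix},\qquad
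d=\gamma\begin{bmatrix}-1\\1\end{bmatrix}.
\]
This inertia has condition number $9$, and $\dot s_1+\dot s_2=(24\gamma-18)/25$. If the channels exchange roles periodically and $\gamma>3/4$, both errors grow on average, although each actuator opposes its error at full strength.

\subsection{Comparison With the Earlier Condition}

With unit limits and in the notation of \cite{source}, the feasibility condition there implies $2\|\bar\rho^\Lambda\|D^\Lambda<\rho_{i,\infty}$ for every $i$. Here $\bar\rho_j^\Lambda\ge\rho_{j,\infty}$, and $D^\Lambda$ is at least the supremum of $\|d\|$ over the region used there. That condition therefore requires $\|d\|<1/(2\sqrt m)$. A load reaching $\gamma$ in all channels at once must have $\gamma<1/(2m)$, which is about $0.083$ for $m=6$. Table~\ref{tab:values} lists the exact thresholds computed from \eqref{eq:gamma}. No reserve is needed if $\varkappa\le3.73$ for $m=3$, or if $\varkappa\le2.37$ for $m=6$.

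\begin{table}[h]
\caption{Load threshold of Design~1 for symmetric normalized inertia with condition number at most $\varkappa$}
\label{tab:values}
\centering
\begin{tabular}{c|ccc}
$\varkappa$ & $m=3$ & $m=6$ & $m\to\infty$\\
\hline
2 & 1 & 1 & 0.943\\
4 & 0.961 & 0.816 & 0.800\\
9 & 0.629 & 0.600 & 0.600\\
100 & 0.200 & 0.198 & 0.198
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For coupled plants with varying inertia and a fixed linear error filter, we determined the worst-case load thresholds of mismatch-driven funnel adaptation, of arbitrary funnel adaptation, and, for uniformly continuous loads, of reference modification. When $\sin^2\phi>1/m$, every funnel adaptation law needs a reserve that reference modification does not. For constant inertia, the worst-case reserve is positive but exponentially small in $1/\phi$. The required gains come from a compactness argument and are not explicit, and plants with further structure may tolerate larger loads. It remains open whether a model-free adaptation law attains $(1+\gamma_m(\phi))/2$, and what the best constant in the exponential law is.

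\end{document}
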